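# Feedthrough Requirements for Higher-Order Complementary Filters with Disturbance Observers on Matrix Lie Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** The higher-order complementary filter of Zlotnik and Forbes passes the gradient of an invariant cost through a strictly positive real system with positive semidefinite feedthrough, and cancels velocity disturbances with an internal model. Its convergence theory assumes that the true state stays bounded. Here only the velocity is assumed bounded, and the group is any connected matrix Lie group. A cone of nilpotent elements of the Lie algebra, called ringing directions, is defined from the group and the Hessian of the cost. If the feedthrough damps every ringing direction, the group error converges along every trajectory, from a fixed neighborhood of zero error. The total time it spends above a given fraction of the initial error is then bounded uniformly over trajectories with a given speed bound. Otherwise this uniform bound fails for some bias adaptation gain, even for bodies at rest. The cone is computed for $SE(3)$ and $SL(3)$. For landmark-based pose estimation with an isotropic gyro adaptation gain and no feedthrough, there are arbitrarily small errors that fail to converge in straight flight.

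## I. Introduction

Attitude, pose and homography are elements of Lie groups, and observers that evolve on these groups are widely used to estimate them. The complementary filter on $SO(3)$ [2] was extended to general groups in [3], and to biased velocity measurements in [4]. Zlotnik and Forbes [1] replaced its constant gain by a linear system $H(s)$, consisting of a strictly positive real (SPR) part and a feedthrough $D_f\ge0$. They also replaced the bias integrator by an internal model of harmonic disturbances. The choice $D_f=0$ is attractive because it gives a steeper roll-off against measurement noise.

Convergence results that include bias or disturbance estimation commonly assume that the true state $X$ is bounded. This is the case in [1, Thm. 2], [4, Thm. 5.1] and [5], and for the later designs of [6] and [7], which are embedded in Euclidean space. The assumption is automatic on $SO(3)$. On $SE(3)$ it excludes flight in a straight line. It is needed in [1] because $\mathrm{Ad}_X$ multiplies the adaptation gain, so that Barbalat's lemma does not apply when $\mathrm{Ad}_X$ is unbounded.

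This paper asks which filters $H(s)$ can do without the assumption. The main contribution is an algebraic condition on $D_f$, valid on every connected matrix Lie group. It guarantees local convergence of the group error along all trajectories of bounded velocity. It is also necessary and sufficient for a uniform form of settling to hold with every disturbance model. Three consequences follow.

- With positive definite feedthrough, convergence of the group error needs no bound on $X$, throughout the region of attraction estimated in [1].
- With no feedthrough, settling is uniform exactly on products of a compact group and a vector group.
- On $SE(3)$, uniform settling for all disturbance models requires feedthrough on the translations and on nothing else.

The sufficiency proof adapts the use of Hautus-type resolvent estimates for conservative linear systems [8], [9]. The step that makes this possible is a factorization of the group error, in which each mode is perturbed only in proportion to its own frequency. The straight-flight result uses classical averaging [10].

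Notation is fixed in Sec. II. The main results are stated in Sec. III and applied to pose and homography estimation in Sec. IV. Sec. V concludes, and the longer proofs are given in the appendices.

## II. Mathematical Preliminaries and Notation

Let $G$ be a connected matrix Lie group with identity $I$ and Lie algebra $\mathfrak g$. Elements of $\mathfrak g$ are identified with their coordinates in an orthonormal basis. Thus $\mathrm{Ad}_X\xi=X\xi X^{-1}$ is represented by a matrix with transpose $\mathrm{Ad}_X^T$. Other identity matrices are denoted $\mathbf 1$.

The cost $f:G\to[0,\infty)$ is smooth and proper, vanishes only at $I$, and has a positive definite Hessian $\mathcal H$ there. Its right and left trivialized gradients are defined by

$$e(E)^T\xi=\tfrac{d}{ds}\big|_{0}f(\exp(s\xi)E),\qquad g(E)=\mathrm{Ad}_E^Te(E).$$

As in [1], $L>0$ is the supremum of the numbers $c$ for which $I$ is the only critical point in $\{f\le c\}$. For $c<L$, the quantities $\sqrt f$, $|e|$, $|g|$ and $|E-I|$ are comparable on this compact set.

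The filter is $H(s)=C_f(s\mathbf 1-A_f)^{-1}B_f+D_f$, where $D_f=D_f^T\ge0$, $B_f$ has full column rank, and $(A_f,B_f,C_f)$ is minimal and SPR. By the Kalman–Yakubovich–Popov lemma there are $P_f,Q_f>0$ with

$$P_fA_f+A_f^TP_f=-Q_f,\qquad P_fB_f=C_f^T.$$

The static filter $H(s)=D_f>0$, which has no state, is also allowed.

A *disturbance model* is a triple $(A_d,C_d,\rho)$ with $A_d$ skew-symmetric, $C_d$ of full row rank and $\rho>0$. Write $C=\rho^{1/2}C_d$ and $\Gamma=CC^T>0$. The case $A_d=0$ is constant bias estimation with adaptation gain $\Gamma$.

## III. Convergence Without a Bound on the State

### A. Observer and Error Dynamics

The true state obeys $\dot X=Xv$, with $v$ continuous. The measured velocity is $v_y=v+C_dx_d$, where $\dot x_d=A_dx_d$. The outputs are noise free, so that $e=e(\hat XX^{-1})$ is available. The observer of [1, Sec. IV] is

$$\dot{\hat X}=\hat X(v_y-C_d\hat x_d)-u\hat X,\qquad \dot{\hat x}_d=A_d\hat x_d+\rho C_d^T\mathrm{Ad}_{\hat X}^Te,$$

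where $u$ is the output of $H(s)$ driven by $e$. Set $E=\hat XX^{-1}$, $z=\rho^{-1/2}(x_d-\hat x_d)$ and $M=\mathrm{Ad}_X$. The error dynamics [1, Prop. 2] are

$$
\begin{aligned}
\dot E&=E\,(MCz)-uE, & u&=C_fx+D_fe,\\
\dot x&=A_fx+B_fe, & \dot z&=A_dz-C^TM^Tg.
\end{aligned}\tag{1}
$$

The Lyapunov function of [1] and its derivative are

$$V=f(E)+\tfrac12x^TP_fx+\tfrac12|z|^2,\qquad \dot V=-\tfrac12x^TQ_fx-e^TD_fe.\tag{2}$$

Solutions therefore exist for all $t\ge0$ and remain bounded, whatever the trajectory $X$.

### B. Ringing Directions

To motivate the next definition, hold $X$ fixed, set $u=0$ and linearize (1). The result is the oscillator $\ddot\xi=-M\Gamma M^T\mathcal H\xi$. When $M$ is large, some of its frequencies lie far above the bandwidth of the SPR part of the filter. Only $D_f$ can then supply appreciable damping to the corresponding modes.

**Definition 1 (Ringing direction).** A nonzero $\xi\in\mathfrak g$ is a *ringing direction* if there are $\xi_k\to\xi$ and $M_k=\mathrm{Ad}_{X_k}$, $X_k\in G$, such that

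$$M_k^{-1}\xi_k\to0,\qquad \sup_k\,|M_k^{-1}\xi_k|\,|M_k^T\mathcal H\xi_k|<\infty.$$

**Lemma 1.**

(i) Every ringing direction is a nilpotent matrix.

(ii) If $M_k\in\mathrm{Ad}(G)$, $\|M_k\|\to\infty$ and $M_k/\|M_k\|\to M_\infty$, then every nonzero element of the range of $M_\infty$ is a ringing direction.

(iii) Ringing directions exist if and only if $\mathrm{Ad}(G)$ is unbounded.

*Proof.* The matrices $\xi_k$ and $X_k^{-1}\xi_kX_k$ have the same eigenvalues, which gives (i). For (ii) and $\xi=M_\infty w$, take $\xi_k=M_kw/\|M_k\|$. If $\mathrm{Ad}(G)$ is unbounded, (ii) applies to a suitable sequence. If it is bounded, $M_k^{-1}\xi_k\to0$ forces $\xi=0$. ∎

### C. Stability Results

**Definition 2 (Uniform settling).** The observer *settles uniformly* if there is $c>0$ with the following property. For all $\bar v\ge0$ and $\varepsilon>0$ there is $T<\infty$ such that

$$\operatorname{meas}\{t\ge0:\ f(E(t))>\varepsilon V(0)\}\le T$$

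for every trajectory with $|v|\le\bar v$, starting anywhere in $G$, and every initial error with $V(0)\le c$.

The condition on the filter is

$$D_f\mathcal H\xi\ne0\quad\text{for every ringing direction }\xi.\tag{3}$$

**Theorem 1.** Suppose that (3) holds, and fix any disturbance model. There is $c>0$, independent of the trajectory and its speed, for which the following statements hold:

(i) the observer settles uniformly with this $c$;

(ii) if $v$ is bounded and $V(0)\le c$, then $E(t)\to I$ and $x(t)\to0$;

(iii) if, in addition, $(A_d,C_d)$ is observable and $X(t)$ visits some compact set at arbitrarily large times, then $z(t)\to0$.

If $D_f>0$, then (3) is automatic and every $c\in(0,L)$ has these properties.

*Proof.* See Appendix A.

**Theorem 2.** If (3) fails, there is a disturbance model with $A_d=0$ for which the observer does not settle uniformly, even when only $\bar v=0$ is considered. If $D_f=0$ and $\mathrm{Ad}(G)$ is unbounded, this failure occurs for every disturbance model.

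*Proof.* See Appendix B.

**Corollary 1.** The observer settles uniformly for every disturbance model if and only if (3) holds. For $D_f=0$ and any given disturbance model, it settles uniformly if and only if $G$ is isomorphic to the product of a compact group and a vector group.

*Proof.* Combine the two theorems with Lemma 1(iii). The group $\mathrm{Ad}(G)$ is bounded exactly when $G$ has a bi-invariant Riemannian metric. For connected groups this holds exactly for the stated products [11, Lemma 7.5]. ∎

The SPR part of the filter plays no role in (3). By Lemma 1(i), a simple sufficient test is that $\ker(D_f\mathcal H)$ contain no nonzero nilpotent matrix.

Theorem 2 rules out a uniform bound. It does not assert that an individual solution fails to converge. That stronger failure is proved for pose estimation in Theorem 3.

## IV. Pose and Homography Estimation Examples

### A. Pose Estimation

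Write $E=(R,r)\in SE(3)$, and split elements of $\mathfrak{se}(3)$ into angular and translational parts $(w_1,w_2)$. Split $u$, $e$, $g$ and the rows $C_1,C_2$ of $C$ in the same way.

**Proposition 1.** For every cost, the ringing directions of $SE(3)$ are the nonzero translations $(0,w_2)$.

*Proof.* The adjoint action preserves the norm of the angular part, so that part vanishes for a ringing direction. Conversely, let $X_k=(\mathbf 1,kn)$ with $|n|=1$. Then $M_\infty(w_1,w_2)=(0,n\times w_1)$, and Lemma 1(ii) applies. ∎

Consider noncollinear landmarks $y_1,\dots,y_\ell$ with centroid at the origin, and the cost

$$f(E)=\frac1{2\ell}\sum_j|Ry_j+r-y_j|^2=f_0(R)+\tfrac12|r|^2.\tag{4}$$

Here $|r|$ is the distance between the predicted and measured centroids. The Hessian is $\mathcal H=\mathrm{diag}(\mathcal H_1,\mathbf 1)$. Condition (3) therefore says that the translational diagonal block of $D_f$ is positive definite. The attitude channels may be strictly proper.

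**Theorem 3.** Let $f$ be given by (4), let $D_f=0$, and let $C_1C_1^T=\gamma^2\mathbf 1$ with $\gamma>0$. Consider the straight flight $X(t)=(\mathbf 1,tn)$, $|n|=1$. Every neighborhood of zero error contains a nonempty open set of initial errors for which

$$\liminf_{t\to\infty}\int_t^{t+1}|r|^2>0.$$

*Proof.* See Appendix C.

Moving the origin replaces $H(s)$ by a congruent transfer matrix, and a constant factor in $f$ can be absorbed in $H(s)$ and $\rho$. Theorem 3 thus covers the cost, the strictly proper filter $H_2$ and the disturbance model chosen in [1, Sec. V]. By Theorem 1, any positive definite translational feedthrough, however small, restores local convergence of $E$.

### B. Homography Estimation

**Proposition 2.** The ringing directions of $SL(3,\mathbb R)$ are the nonzero $\xi$ with

$$\xi^3=0,\qquad\langle\mathcal H\xi,\xi^2\rangle=0.$$

*Proof.* Let $\xi$ be a ringing direction. Lemma 1 gives $\xi^3=0$. With $[\cdot]_0$ denoting the traceless part,

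$$\langle\mathcal H\xi_k,[\xi_k^2]_0\rangle=\langle M_k^T\mathcal H\xi_k,[(M_k^{-1}\xi_k)^2]_0\rangle=O(|M_k^{-1}\xi_k|)\to0.$$

Conversely, in a suitable basis of $\mathbb R^3$ with matrix units $\mathsf E_{ij}$, a nonzero nilpotent $\xi$ equals $\mathsf E_{13}$ or $\mathsf E_{12}+\mathsf E_{23}$. Take $X_k=\mathrm{diag}(k,1,k^{-1})$, so that $M_kw=k^2w_{13}\mathsf E_{13}+O(k|w|)$. The first case follows from Lemma 1(ii). In the second, $M_k^{-1}\xi=\xi/k$ and $\xi^2=\mathsf E_{13}$. The orthogonality condition then gives $M_k^T\mathcal H\xi=O(k)$. ∎

The cone can thus depend on the cost. Since no nonzero symmetric matrix is nilpotent, $\ker(D_f\mathcal H)$ may be the five-dimensional space of symmetric elements. A feedthrough of rank three then suffices for the eight channels.

## V. Conclusion

For the observer of [1], a condition on the feedthrough can replace boundedness of the true state in the proof of local convergence of the group error. The condition is exact for uniform settling under all disturbance models. On $SE(3)$, omitting the feedthrough can prevent convergence altogether. Whether strictly proper filters admit nonconvergent solutions of arbitrarily small size on every group with unbounded adjoint action is not settled here.

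## Appendix A: Proof of Theorem 1

In Appendices A and B it is assumed that $\mathcal H=\mathbf 1$. This is achieved by the change of coordinates $\xi\mapsto\mathcal H^{1/2}\xi$. It replaces $H(s)$ by $\mathcal H^{1/2}H(s)\mathcal H^{1/2}$ and $C$ by $\mathcal H^{1/2}C$, and it preserves $V$, the standing assumptions and (3).

**Lemma 2.** Assume (3) and fix $\Gamma>0$. There is $\kappa>0$ such that, for all $M\in\mathrm{Ad}(G)$, all real $|\omega|\ge\kappa$ and all complex vectors $\eta$,

$$|\eta|\le\kappa\Big(|D_f\eta|+\big|(\Omega^2+\omega^2)^{-1}(\Omega^2-\omega^2)\eta\big|\Big),\qquad\Omega=(M\Gamma M^T)^{1/2}.$$

*Proof.* It suffices to treat real $\eta$. If the claim fails, there are $M_k$, $\omega_k\to\infty$ and unit vectors $\eta_k\to\xi$ for which both terms in parentheses tend to zero. In particular $D_f\xi=0$.

Let $\xi_k$ be the projection of $\eta_k$ onto the eigenspaces of $\Omega_k$ with eigenvalues in $[\omega_k/2,2\omega_k]$. On the other eigenspaces the multiplier in the second term has modulus at least $3/5$, so $\xi_k\to\xi$. Moreover,

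$$|\Gamma^{1/2}M_k^T\xi_k|=|\Omega_k\xi_k|\le2\omega_k,\qquad|\Gamma^{-1/2}M_k^{-1}\xi_k|=|\Omega_k^{-1}\xi_k|\le2/\omega_k.$$

Thus $\xi$ is a ringing direction, contradicting (3). ∎

**Lemma 3.** Assume (3). There is $c>0$ such that for each $\bar v$ there are $\tau_0\in(0,1]$ and $k_0$ with the following property. If $|v|\le\bar v$, $0<\tau\le\tau_0$, $V(t_0)\le\nu^2\le c$ and

$$V(t_0)-V(t_0+1)\le\tau^{24}\nu^2,$$

then $f(E(t_0))\le k_0\tau^{1/2}\nu^2$. If $D_f>0$, any $c\in(0,L)$ may be used.

*Proof.* Take $t_0=0$, fix $c_0\in(0,L)$ and let $c\le c_0$. Constants in $O(\cdot)$ depend only on the observer, $c_0$ and $\bar v$. Constants in $O_0(\cdot)$ are also independent of $\bar v$. Neither depends on $X(0)$.

Let $\delta^2=V(0)-V(1)$, so that $\delta\le\tau^{12}\nu$. By (2), the $L^2(0,1)$ norms of $x$, $D_fe$ and $u$ are $O_0(\delta)$. Since $\dot x=O_0(\nu)$,

$$\sup_{[0,1]}|x|^2\le\int_0^1\big(|x|^2+2|x||\dot x|\big)=O_0(\delta\nu).\tag{5}$$

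*Step 1: oscillator coordinates.* Write $X(t)=X_0Y(t)$ with $Y(0)=I$, and let $M_0=\mathrm{Ad}_{X_0}$. On $[0,\tau]$, the matrices $\mathrm{Ad}_Y^{\pm1}$ equal $\mathbf 1+O(\tau)$ and have derivatives $O(1)$. Define curves in $G$ by

$$\dot U=-uU,\qquad\dot F=F\,(\mathrm{Ad}_YCz),\qquad U(0)=F(0)=I.$$

Then

$$E(t)=U(t)\,E(0)\,X_0F(t)X_0^{-1},\tag{6}$$

because both sides solve the first equation of (1). For small $\tau_0$, one has $F=\exp\zeta$ on $[0,\tau]$, where

$$\zeta=O(\tau\nu),\qquad\dot\zeta=Cz+O(\tau\nu),$$

and the eigenvalues of the matrix $\zeta$ lie in the closed unit disc $\mathbb D$.

Put $q=M_0\zeta$. Since $U^{\pm1}=I+O_0(\delta)$, (6) gives $\exp q=I+O_0(\nu)$. The matrix $q$ has the same eigenvalues as $\zeta$. Hence

$$q=\psi(\exp q)(\exp q-I),\qquad\psi(\lambda)=\frac{\log\lambda}{\lambda-1},$$

with the principal logarithm. The matrix function $\psi$ is continuous, and therefore bounded, on the compact set of matrices with a given norm bound and spectrum in $\exp\mathbb D$. It follows that $q=O_0(\nu)$, however large $M_0$ is.

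Next put $\pi=\mathrm{Ad}_Y^{-T}\Gamma^{-1}Cz$. Equation (1) gives

$$\dot\pi=-M_0^Tg+O(\nu),\qquad Cz=\Gamma\pi+O(\tau\nu).$$

Take the polar decomposition $M_0\Gamma^{1/2}=\Omega\Theta$, with $\Theta$ orthogonal, and let $p=\Theta\Gamma^{1/2}\pi$. Then $p=O(\nu)$ and

$$\dot q=\Omega(p+\varrho),\qquad\dot p=-\Omega g+O(\nu),\qquad\varrho=O(\tau\nu).\tag{7}$$

*Step 2: a mean-square bound.* Let $\|\cdot\|$ be the $L^2(0,\tau)$ norm. The claim is that

$$\|e\|=O(\tau^{3/2}\nu).\tag{8}$$

If $D_f>0$, this follows from $\|e\|=O(\delta)$, with $c=c_0$.

In general, note that the map $q\mapsto e(E(0)\exp q)$ has Jacobian $\mathbf 1+O_0(\nu)$ on a ball of radius $O_0(\nu)$ containing $q([0,\tau])$. By (6),

$$e(t)-e(t')=q(t)-q(t')+O_0\big(\nu|q(t)-q(t')|+\delta\big).$$

Let $t'$ minimize $|e|$ on $[0,\tau]$. For small $c$, this identity gives $|q(t)-q(t')|\le4|e(t)|+O_0(\delta)$. Put $\eta=q-q(t')+e(t')$. Since $g=e+O_0(\nu|e|)$,

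$$|\eta-e|+|g-\eta|=O_0(\nu|e|+\delta).\tag{9}$$

For the rest of this step, a hat denotes the Fourier transform of a function restricted to $[0,\tau]$. Transforming (7), with boundary terms included, gives

$$i\omega\hat\eta=\Omega(\hat p+\hat\varrho)+b_1,\qquad i\omega\hat p=-\Omega\hat g+b_2,\qquad b_1,b_2=O(\nu).$$

Eliminating $\hat p$ yields

$$(\Omega^2-\omega^2)\hat\eta=\Omega^2(\hat\eta-\hat g)+i\omega\Omega\hat\varrho+i\omega b_1+\Omega b_2.$$

Multiply by $(\Omega^2+\omega^2)^{-1}$ and apply Lemma 2. For $|\omega|\ge\kappa$,

$$|\hat\eta|\le\kappa\big(|D_f\hat\eta|+|\hat\eta-\hat g|+|\hat\varrho|\big)+O(\nu/|\omega|).\tag{10}$$

Let $\Lambda=\tau^{-3}$, which exceeds $\kappa$ if $\tau_0$ is small. For $|\omega|\le\Lambda$, the identity $B_fe=\dot x-A_fx$ and (5) give $\hat e=O(\Lambda\sqrt{\delta\nu})$. For $|\omega|>\Lambda$, use (9) and (10). Plancherel's theorem then gives

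$$\|e\|\le O_0(\nu)\|e\|+O\big(\delta+\tau^{3/2}\nu+\Lambda^{-1/2}\nu+\Lambda^{3/2}\sqrt{\delta\nu}\big).$$

Choose $c$ so that the coefficient of $\|e\|$ on the right is at most $1/2$. This choice does not depend on $\bar v$. Each remaining term is $O(\tau^{3/2}\nu)$, which proves (8).

*Step 3: a pointwise bound.* By (8), $\int_0^\tau|g|=O(\tau^2\nu)$. Let $P$ be the spectral projection of $\Omega$ for the eigenvalues above $\lambda=\tau^{-3/2}$. The function $\langle\Omega^{-1}Pq,p\rangle$ is $O(\nu^2/\lambda)$. By (7), its derivative is

$$|Pp|^2+O(\tau\nu^2+\nu|g|+\nu^2/\lambda).$$

Integration gives

$$\frac1\tau\int_0^\tau|Pp|^2=O(\tau^{1/2}\nu^2).\tag{11}$$

Also $(\mathbf 1-P)\dot p=O(\lambda|g|+\nu)$, so $(\mathbf 1-P)p$ varies by $O(\tau^{1/2}\nu)$ on $[0,\tau]$. The orthogonal projection $z_0$ of $z$ onto $\ker C$ has derivative $O(\nu)$. Finally, (5) and $|z-z_0|^2=|\Gamma^{-1/2}Cz|^2$ give

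$$V=f(E)+\tfrac12|p|^2+\tfrac12|z_0|^2+O(\tau\nu^2).$$

Since $V$ varies by at most $\delta^2$, it follows for $t\in[0,\tau]$ that

$$f(E(0))\le f(E(t))+\tfrac12|Pp(t)|^2+O(\tau^{1/2}\nu^2).$$

Averaging over $t$ and using (8) and (11) completes the proof. ∎

Theorem 1 can now be proved. Let $\nu^2=V(0)>0$, and choose $\tau\le\tau_0$ with $k_0\tau^{1/2}\le\varepsilon$. By Lemma 3, every $t$ with $f(E(t))>\varepsilon V(0)$ satisfies

$$V(t)-V(t+1)>\tau^{24}V(0).$$

The left side is nonnegative, and its integral over $[0,\infty)$ is at most $V(0)$. This proves (i) with $T=\tau^{-24}$. The left side also tends to zero, so the set of such $t$ is bounded for every $\varepsilon$. Hence $E\to I$, and $x\to0$ because $A_f$ is Hurwitz. This proves (ii).

For (iii), let $t_k\to\infty$ with $X(t_k)$ in a compact set. On $[t_k,t_k+1]$, the functions $M^{\pm1}$ and $z$ are uniformly bounded and uniformly Lipschitz. Their translates therefore converge uniformly along a subsequence. Since $E\to I$ and $u,g\to0$, the integral form of (1) shows that the limits satisfy $MCz=0$ and $\dot z=A_dz$. Observability forces the limit of $z$ to vanish. As $V$ is nonincreasing, $V\to0$. ∎

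## Appendix B: Proof of Theorem 2

For $M_k=\mathrm{Ad}_{X_k}$, define the skew-symmetric matrix

$$J_k=\begin{bmatrix}0&M_kC\\-C^TM_k^T&A_d\end{bmatrix}.$$

**Lemma 4.** Suppose that $J_k$ has an eigenvalue $i\omega_k$ with eigenvector $(\xi_k,z_k)$, where $|\xi_k|^2+|z_k|^2=2$, $\omega_k\to\infty$ and $D_f\xi_k\to0$. Then uniform settling fails for $\bar v=0$.

*Proof.* The two rows of the eigenvalue equation give $i\omega_k(|z_k|^2-|\xi_k|^2)=z_k^*A_dz_k$, so $|\xi_k|\to1$. For $X\equiv X_k$, the linearization of (1) is

$$\dot\xi=M_kCz-C_fx-D_f\xi,\qquad\dot x=A_fx+B_f\xi,\qquad\dot z=A_dz-C^TM_k^T\xi.$$

Its flow does not increase $V_2=\frac12(|\xi|^2+x^TP_fx+|z|^2)$. The function

$$(\xi,x,z)=\operatorname{Re}\Big[\exp(i\omega_kt)\big(\xi_k,\ (i\omega_k)^{-1}B_f\xi_k,\ z_k\big)\Big]$$

solves these equations with residual $O(\omega_k^{-1}+|D_f\xi_k|)$. By variation of constants, it differs by $o(1)$ on bounded time intervals from the exact solution with the same initial value.

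The real and imaginary parts of the eigenvector have equal norms, so $V_2(0)\to1/2$. Moreover, $|\operatorname{Re}[\exp(i\omega_kt)\xi_k]|^2\ge|\xi_k|^2/2$ during at least half of each period. Given $T>0$, it follows for large $k$ that the exact linear solution satisfies $\frac12|\xi|^2>\frac25V_2(0)$ on a subset of $[0,3T]$ of measure greater than $T$.

Fix such a $k$ and scale the initial error toward zero. By differentiable dependence on initial conditions, the solution of (1) satisfies $f(E)>V(0)/3$ on the same set. Thus no $c$ and $T$ satisfy Definition 2 for $\varepsilon=1/3$. ∎

Suppose that $D_f=0$ and $\|M_k\|\to\infty$. Since $C$ has full row rank, $\|J_k\|\to\infty$, and Lemma 4 applies to an eigenvalue of largest modulus. This proves the second statement of Theorem 2.

For the first, let $\xi$ be a unit ringing direction with $D_f\xi=0$. Take $M_k$ and unit vectors $\xi_k$ as in Definition 1, and set

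$$\lambda_k=|M_k^{-1}\xi_k|^{-1},\qquad a_k=\lambda_kM_k^{-1}\xi_k,\qquad b_k=\lambda_k^{-1}M_k^T\xi_k.$$

Then $\lambda_k\to\infty$, the vectors $a_k,b_k$ are bounded, and $a_k^Tb_k=1$. Pass to a subsequence on which they converge. For any $\theta>0$, the matrices

$$\Gamma_k=\theta a_ka_k^T+\mathbf 1-b_kb_k^T/|b_k|^2$$

converge to a positive definite matrix $\Gamma$. Furthermore,

$$S_k:=\lambda_k^{-2}M_k\Gamma_kM_k^T=\theta\xi_k\xi_k^T+S_k^0,$$

where $S_k^0\ge0$ is independent of $\theta$ and $S_k^0\xi_k=0$.

Pass to a further subsequence on which $(\mathbf 1+S_k^0)^{-1}$ converges, and choose $\theta$ so that $(1+\theta)^{-1}$ is not an eigenvalue of the limit. The limit of $(\mathbf 1+S_k)^{-1}$ then has $(1+\theta)^{-1}$ as a simple eigenvalue, with eigenvector $\xi$.

Let $S_k'=\lambda_k^{-2}M_k\Gamma M_k^T$. Since $\Gamma_k\to\Gamma>0$,

$$(1-o(1))(\mathbf 1+S_k)\le\mathbf 1+S_k'\le(1+o(1))(\mathbf 1+S_k).$$

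Hence $(\mathbf 1+S_k')^{-1}$ has the same limit as $(\mathbf 1+S_k)^{-1}$. By simplicity of the eigenvalue, there are unit vectors $\xi_k'\to\xi$ with

$$M_k\Gamma M_k^T\xi_k'=\omega_k^2\xi_k',\qquad\omega_k/\lambda_k\to\sqrt\theta.$$

Choose the model $A_d=0$, $C=\Gamma^{1/2}$. Lemma 4 applies to the eigenvectors $(\xi_k',\,i\omega_k^{-1}C^TM_k^T\xi_k')$. ∎

## Appendix C: Proof of Theorem 3

The proof shows that the energy of the fast oscillation is nearly conserved for all time.

*Step 1: fast and slow variables.* Let $s=R^Tr$ and $w=Cz$. For the cost (4), $e=(e_1(R),r)$ and $g=(R^Te_1,s)$. Equation (1) gives

$$
\begin{aligned}
\dot R&=Rw_1^\times-u_1^\times R,\\
\dot s&=t\,n\times w_1+w_2+s\times w_1-R^Tu_2,\\
\dot z&=A_dz+tC_1^T(n\times s)-C_2^Ts-C_1^Tg_1,
\end{aligned}
$$

where $w_1^\times$ is the cross-product matrix. Put $a=\gamma t$, $N=\gamma^{-1}n^\times C_1$ and $y=(s,z)$. Then

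$$\dot y=aJy+Ky+\chi-\phi,\qquad J=\begin{bmatrix}0&N\\-N^T&0\end{bmatrix},\quad K=\begin{bmatrix}0&C_2\\-C_2^T&A_d\end{bmatrix},$$

where $\chi=(s\times w_1,0)$ and $\phi=(R^Tu_2,C_1^Tg_1)$. The term $aJy$ is the only explicitly time-dependent term in the error dynamics.

Since $NN^T=\mathbf 1-nn^T$, the matrix $P=-J^2$ is an orthogonal projection. Write $y_f=Py$ and $y_s=y-y_f$, and let

$$\sigma=n^Ts,\qquad\alpha=s-\sigma n,\qquad\beta=Nz.$$

Then $y_f=(\alpha,N^T\beta)$. The circle action $y\mapsto\exp(\theta J)y$ fixes $R$, $x$ and $y_s$, and satisfies $\partial_\theta\alpha=\beta$, $\partial_\theta\beta=-\alpha$.

The fast energy $W=\frac12(|\alpha|^2+|\beta|^2)$ obeys

$$\dot W=\langle y_f,Ky_s-\phi\rangle+\gamma\sigma\,\alpha^T\beta.$$

Define

$$W_1=\langle Jy,Ky_s-\phi\rangle-\tfrac\gamma4\sigma(|\alpha|^2-|\beta|^2).$$

Then $\partial_\theta W_1=-\dot W$, and so

$$\frac d{dt}\Big(W+\frac{W_1}a\Big)=\frac\Psi a-\frac{\gamma W_1}{a^2}.\tag{12}$$

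Here $\Psi$ is the derivative of $W_1$ along the error dynamics with $aJy$ omitted. Both $W_1$ and $\Psi$ are smooth functions of the error and vanish to second order at zero error.

*Step 2: the average of $\Psi$.* Let $\bar\Psi$ be the average of $\Psi$ over the circle action. The claim is that $\bar\Psi=0$ on the set $Z=\{R=\mathbf 1,\ x=0,\ \sigma=0\}$.

On $Z$ one has $\phi=0$ and $\dot\phi=(S\alpha,C_1^T\mathcal H_1w_1)$. Here $S$ is the translational diagonal block of $C_fB_f=B_f^TP_fB_f$, and is therefore symmetric. Also

$$w_1=\mu n+C_1N^T\beta,\qquad\chi=\big(\mu\,\alpha\times n-\gamma(\alpha^T\beta)n,\ 0\big),$$

where $\mu=n^Tw_1$ depends only on $y_s$. Thus $P\chi$ is linear in $y_f$, and $(\mathbf 1-P)\chi$ is quadratic in $y_f$. On $Z$,

$$
\begin{aligned}
\Psi={}&\langle J(Ky+\chi),Ky_s\rangle+\langle Jy,K(\mathbf 1-P)(Ky+\chi)\rangle-\beta^TS\alpha\\
&+\alpha^TNC_1^T\mathcal H_1w_1-\tfrac\gamma4\big(n^TC_2z-\gamma\alpha^T\beta\big)\big(|\alpha|^2-|\beta|^2\big).
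\end{aligned}
$$

Terms that are odd in $y_f$ average to zero. The even parts of the five terms are treated as follows.

- The first is $\langle JKy_s,Ky_s\rangle=0$.
- The second is $\langle Jy_f,K(\mathbf 1-P)Ky_f\rangle$. This is a $\theta$-derivative because $K(\mathbf 1-P)K$ is symmetric.
- The third and fourth have the form $\alpha^TS'\beta$ with $S'$ symmetric, which equals $\frac12\partial_\theta(\alpha^TS'\alpha)$.
- The fifth is $|\alpha|^2-|\beta|^2=-\partial_\theta(\alpha^T\beta)$ times a function of $y_s$ and $\alpha^T\beta$. It is again a $\theta$-derivative.

This proves the claim.

Near $R=\mathbf 1$, the vector $e_1$ is a coordinate system on $SO(3)$. Apply Taylor's formula with integral remainder in the variables $(x,e_1,\sigma)$, and use $\sigma=r^TRn$. This gives

$$\bar\Psi=x^Th_0+e^Th,\tag{13}$$

where $h_0$ and $h$ are smooth, invariant under the circle action, and zero at zero error.

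*Step 3: integration.* Let $t_0\ge1$, and let $\nu^2=V(t_0)$ be small. The constants below are independent of $t_0$ and $\nu$.

Write $\Psi-\bar\Psi=\partial_\theta\Psi_1$, with $\Psi_1$ smooth and vanishing to second order at zero error. For $t\ge t_0$,

$$\frac{\Psi-\bar\Psi}a=\frac d{dt}\Big(\frac{\Psi_1}{a^2}\Big)+O(\nu^2/a^2).$$

Invariance of $h$ implies $|h|+|\dot h|=O(\nu)$. Substitute $e=B_f^+(\dot x-A_fx)$ in (13), where $B_f^+$ is a left inverse of $B_f$. Then

$$\frac{\bar\Psi}a=\frac d{dt}\Big(\frac{h^TB_f^+x}{a}\Big)+O\big(\nu|x|/a+\nu^2/a^2\big).$$

By (2), $\int_{t_0}^\infty|x|^2=O(\nu^2)$. Integrating (12) and applying the Cauchy–Schwarz inequality gives

$$\sup_{t\ge t_0}|W(t)-W(t_0)|=O(\nu^2t_0^{-1/2}).$$

Fix $t_0$ so large that the right side is at most $\nu^2/4$. Every sufficiently small error with $W(t_0)>V(t_0)/2$ then satisfies $W(t)\ge\nu^2/4$ for all $t\ge t_0$. In addition,

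$$\frac d{dt}\Big(\frac{\alpha^T\beta}a\Big)=|\beta|^2-|\alpha|^2+O(\nu^2/a).$$

Consequently,

$$\int_t^{t+1}|r|^2\ge\int_t^{t+1}|\alpha|^2=\int_t^{t+1}W+o(1)\ge\frac{\nu^2}4+o(1).$$

The errors just described form an open set whose closure contains zero error. The flow from time $0$ to time $t_0$ is a local diffeomorphism that fixes zero error. Pulling the set back by this flow proves the theorem. ∎
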